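\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\up}[1]{\textsuperscript{\cite{#1}}}

\begin{document}
\title{Independent Representation of the Sample Mean for Mixing Random Variables with Arbitrary Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article describes the law of the sample mean of a strictly stationary strongly mixing sequence, with no assumption on the mixing rate or on the tails. Unless the centered sums are tight, the sample mean is asymptotically equal in Kolmogorov distance to the mean of an i.i.d.\ sample from one fixed law, up to a shift and a slowly varying factor. We give a necessary and sufficient condition for removing both the shift and the factor. Given one moment of positive order, it holds when $\sum_k\rho(2^k)<\infty$, and this rate is sharp.
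\end{abstract}

\section{Introduction}

The heavy tails of a dependent series need not be visible in its average. Take the daily log returns of a stock index. A crash that is reversed within a few days produces extreme returns but hardly changes the sample mean, while a crash that persists does change it. So the marginal law cannot determine the convergence rate of the sample mean. We ask whether some other law does. Does the mean of a dependent sample behave, for all large $n$ at once, like the mean of an independent sample from a single law?

We first review earlier work. Tang and Han\up{TH} considered $\varphi$-mixing variables with $\varphi(m)=O(m^{-r})$, $r>2$, and bounded moments of order $p\in(1,2)$. They split each variable into a main (truncated) part and a tailed part, and bounded the two averages separately. The tailed part gave the larger bound, of order $n^{-(p-1)/p}$. Exact rates are known for stationary sequences that have a limit law. Under strong mixing such a law must be stable\up{IL}. Ibragimov\up{I75} proved the central limit theorem under finite variance and $\sum_k\rho(2^k)<\infty$. Peligrad\up{Pel} and Matsui\up{Mat} treated slower rates, and Bradley\up{B88} treated slowly varying truncated second moments. Conditions for stable limits were given by Jakubowski\up{J93} and, under regular variation, by Bartkiewicz et al.\up{BJMW} Klokov\up{Klo} decomposed mixing sums into pairs of asymptotically independent components. The idea of an \emph{asymptotic independent representation} of sums is due to Jakubowski\up{J91}. Its counterpart for maxima is the phantom distribution function of O'Brien\up{OB}, which Doukhan et al.\up{DJL} showed to exist for every strongly mixing stationary sequence with continuous marginals.

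We know of no result of this generality for sums. A typical heavy-tailed sequence has no limit law, and then the limit theorems above do not apply. Blocking gives independent summands, but their law changes with $n$. There is also a real obstruction: under dependence the variance per observation can decrease to zero, which is impossible for independent sums.

In this paper we show that a decrease of the variance per observation is the only obstruction. Let $S_n$ be the partial sums of any strictly stationary strongly mixing sequence. Theorem 1 states that either $S_n-n\mu$ is tight for some $\mu$, or
\[
\sup_y\big|\PP(S_n\le y)-\PP(\ell(n)S_n^*+c_n\le y)\big|\to0 ,
\]
where $S_n^*$ are the partial sums of one i.i.d.\ sequence and $\ell$ is slowly varying. Theorem 2 characterizes when one can take $\ell=1$ and $c_n=0$. Theorem 3 verifies this under logarithmic mixing rates, which cover the stationary case of Tang and Han's assumptions. The method is to approximate $S_n$ by a compound Poisson law on each dyadic range of $n$, and then to glue the L\'evy measures into one. Gluing on widely separated scales goes back to Doeblin's universal laws\up{Doe}. Here all scales must be matched, and the errors are not summable.

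\section{Independent representation of the sample mean}

Let $\{X_k\}$ be a strictly stationary real sequence, $S_n=X_1+\dots+X_n$ and $f_n(t)=\E e^{itS_n}$. Let $\alpha(m)$ be the supremum of $|\PP(E\cap F)-\PP(E)\PP(F)|$ over $E\in\sigma(X_k,k\le0)$ and $F\in\sigma(X_k,k\ge m)$, and let $\rho(m)$ be the maximal correlation of these $\sigma$-fields. We assume throughout that $\alpha(m)\to0$. Write
\[
d(Y,Z)=\sup_y|\PP(Y\le y)-\PP(Z\le y)|,\qquad \theta(y)=\min(1,|y|),
\]
\[
\omega(x)=\inf_{m\ge1}\{\alpha(m)+\E\theta(S_m/x)\}.
\]
Then $\omega(x)$ decreases to $0$ as $x\to\infty$. The positive constants $C,c$ may change from line to line. In Lemmas 1--4 they are absolute.

\textbf{Remark 1.} Since $\alpha(m)\le\rho(m)\le2\varphi^{1/2}(m)$, every stationary $\varphi$-mixing sequence is covered.

\medskip
\textbf{Lemma 1.} \textit{Let $Y=S_a$ and $Z=S_{a+b}-S_a$. Let $|g|\le1$ and $|u|\le1$, where $u$ is Lipschitz with constant $1/x$.}

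\textit{(i) We have $|\E g(Y)u(Z)-\E g(Y)\E u(Z)|\le C\omega(x)$. In particular, for $|t|\le1/x$,}
\begin{equation}\label{mult}
|f_{a+b}(t)-f_a(t)f_b(t)|\le C\omega(x),\qquad |f_{a+b}(t)|\le|f_a(t)|+C\omega(x).
\end{equation}

\textit{(ii) If $u$ is nondecreasing and $Z^*$ is a copy of $Z$ independent of $Y$, then $|\E u(Y+Z)-\E u(Y+Z^*)|\le C\omega(x)^{1/2}$.}

\textbf{Proof.} Fix $m$ and put $Z'=S_{a+b+m}-S_{a+m}$. Then $Z'-Z$ is a difference of two variables distributed as $S_m$, so replacing $Z$ by $Z'$ costs at most $4\E\theta(S_m/x)$. Now (i) follows from the covariance inequality for bounded variables.

For (ii), fix a real $s$ and an integer $J\ge1$. Let $G(y)=\PP(Z\le s-y)$ and $I_j=\{y:j/J\le G(y)<(j+1)/J\}$ for $0\le j\le J$. Under the law of $Z$, the half-lines $(-\infty,s-y]$ with $y\in I_j$ have a union of probability at most $(j+1)/J$ and an intersection of probability at least $j/J$. Splitting according to the events $\{Y\in I_j\}$ gives
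\[
|\PP(Y+Z'\le s)-\E G(Y)|\le1/J+(J+1)\alpha(m).
\]
Hence $d(Y+Z',Y+Z^*)\le C\alpha(m)^{1/2}$. Integrate against $du$ and optimize over $m$. $\square$

\medskip
Call the sequence \emph{degenerate} if $S_n-n\mu$ is tight for some real $\mu$. The next lemma is a form of a known dichotomy; see Bradley\up{B94}.

\textbf{Lemma 2.} \textit{If the sequence is nondegenerate, then $\min_{|t|\le\tau}|f_n(t)|\to0$ for every $\tau>0$.}

\textbf{Proof.} Suppose that $\inf_n|f_n(t)|\to1$ as $t\to0$. By symmetrization, $S_n-c_n$ is tight for medians $c_n$. Then $c_{a+b}-c_a-c_b$ is bounded, so $c_n=n\mu+O(1)$ for some $\mu$, and the sequence is degenerate. Hence there are $\varepsilon>0$, $t_i\to0$ and $n_i$ with $|f_{n_i}(t_i)|\le1-\varepsilon$. By (\ref{mult}), $|f_n(t_i)|\le(1-\varepsilon)^J+CJ\omega(1/|t_i|)$ for all $n\ge Jn_i$. Take $J$ large, and then $i$ large. $\square$

\medskip
We compare laws by the operator method of Trotter\up{Tro}. Let $\U_x$ be the set of real $C^4$ functions with $x^j\sup|u^{(j)}|\le1$ for $0\le j\le4$, and let $\U_x^0$ be its subset with $u(0)=u'(0)=0$. Note that
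\begin{equation}\label{split}
u-u(0)-u'(0)\,x\sin(\cdot/x)\in3\,\U_x^0\qquad(u\in\U_x).
\end{equation}
For a linear functional $A$ put $\|A\|_x=\sup_{u\in\U_x}|Au|$. This is nonincreasing in $x$, and $\|A\|_{x/M}\le M^4\|A\|_x$ for $M\ge1$. A \emph{generator} is a functional
\[
Au=\beta u'(0)+\int(u(y)-u(0))\,\nu(dy)
\]
with a real drift $\beta$ and a finite positive L\'evy measure $\nu$. Let $W_s(A)$ have characteristic function $\exp\{is\beta t+s\int(e^{ity}-1)\nu(dy)\}$. Thus $W_n(A)$ is distributed as a sum of $n$ independent copies of $W_1(A)$. Differentiating $\E u(W_s(A)+W_{n-s}(B))$ in $s$, with independent summands, gives
\begin{equation}\label{trot}
|\E u(W_n(A))-\E u(W_n(B))|\le n\|A-B\|_x\qquad(u\in\U_x).
\end{equation}
Put $q(y)=y^2/(1+y^2)$ and $Q_A(x)=\int q(y/x)\,\nu(dy)$. The concentration inequality for infinitely divisible laws (Petrov\up{Pet}, Chapter III) states that
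\begin{equation}\label{conc}
\sup_y\PP(y\le W_n(A)\le y+x)\le C(nQ_A(x))^{-1/2}.
\end{equation}
Smoothing the indicator of a half-line over an interval of length $x$, we get for any variable $Y$
\begin{equation}\label{smooth}
d(Y,W_n(A))\le C\sup_{u}|\E u(Y)-\E u(W_n(A))|+C(nQ_A(x))^{-1/2},
\end{equation}
where $u$ runs over the nondecreasing members of $\U_x$.

Call $a$ an \emph{$h$-center of $Y$ at scale $x$} if
\[
|\E u(Y-a)-u(0)|\le h\max_{0\le j\le2}x^j\sup|u^{(j)}|
\]
for all bounded $u\in C^2$. It is then an $h$-center at every larger scale, and $\E\theta((Y-a)/x)^2\le Ch$. To a center $c_N$ of $S_N$ we attach the generator
\[
A^{(N)}u=N^{-1}\{c_Nu'(0)+\E u(S_N-c_N)-u(0)\}.
\]

\textbf{Lemma 3.} \textit{(i) If $|\E e^{itY}|\ge1-h$ for $|t|\le1/x$, then $Y$ has a $Ch$-center at scale $x$.}

\textit{(ii) Let $h$ be smaller than a suitable absolute constant, let $\omega(x)\le h^2$, and let $c_r$ be an $h$-center of $S_r$ at scale $x$ for each $r\le2N$. Then $\|A^{(2N)}-A^{(N)}\|_x\le Ch^2/N$. Moreover, for $u\in\U_x$,}
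\begin{equation}\label{acc}
|\E u(S_r)-\E u(W_r(A^{(N)}))|\le
\begin{cases}h^2,&r=N,\\ Ch^{1/2},&r<N.\end{cases}
\end{equation}

\textbf{Proof.} By scaling we may take $x=1$.

(i) Subtract a median from $Y$. Integrating $1-|\E e^{itY}|^2$ over $[0,1]$ and using the symmetrization inequality gives $\E\theta(Y)^2\le Ch$. Let $a=\E[Y;|Y|\le1]$. Then $\E[Y-a;|Y|\le1]=a\PP(|Y|>1)=O(h)$ and $\E[(Y-a)^2;|Y|\le1]=O(h)$. By Taylor's formula, $a$ is a $Ch$-center.

(ii) Let $Y=S_N-c_N$, $Z=S_{2N}-S_N-c_N$ and
\[
R(y,z)=u(y+z)-u(y)-u(z)+u(0).
\]
Two bounded derivatives of $u$ give $|R|\le C\theta(y)\theta(z)$, so $0$ is a $Ch$-center of $Y+Z$. Next, $|v(y)-v(0)-v'(0)\sin y|\le C\theta(y)^2\max_{j\le2}\sup|v^{(j)}|$ for any $v$. Apply this to $u(y+z)$ in each variable, where $u\in\U_1$. With $g=u'-u'(0)$ we obtain
\[
R(y,z)=g(y)\sin z+g(z)\sin y-u''(0)\sin y\sin z+O(\theta(y)^2\theta(z)^2).
\]
The functions $g$, $\sin$ and $\theta^2$ are bounded and Lipschitz, and have expectation $O(h)$ at $Y$ and at $Z$. So $\E R(Y,Z)=O(h^2)$ by Lemma 1(i).

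Put $e=2c_N-c_{2N}$. Then $\E\arctan(Y+Z+e)$ equals both $\arctan e+O(h)$ and $O(h)$. Hence $e=O(h)$, and
\begin{align*}
\E u(S_{2N}-c_{2N})&=\E u(Y+Z)+eu'(0)+O(h^2)\\
&=2\E u(Y)-u(0)+eu'(0)+O(h^2).
\end{align*}
This is the first assertion.

Let $Tv(y)=\E v(y+Y)-v(y)$. Since $T$ commutes with differentiation, $|T^2u|\le h^2$. The identity $e^T-I-T=\int_0^1(1-s)e^{sT}T^2\,ds$ now gives (\ref{acc}) for $r=N$.

For $r<N$, both $\E\theta(S_r-c_r)$ and $\E\theta(W_r(A^{(N)})-rc_N/N)$ are $O(h^{1/2})$, the latter because $|e^{sT}q-q|\le Ch$ for $s\le1$. It remains to bound $b_r=c_r-rc_N/N$, where $c_0=0$. Subadditivity of $\theta$ gives $|b_{r+s}-b_r-b_s|\le Ch^{1/2}$ for $r+s\le2N$. As $b_N=0$, the number $2b_r$ is within $Ch^{1/2}$ of $b_{2r}$ if $2r\le N$, and of $b_{2r-N}$ otherwise. Thus $2\max_{r\le N}|b_r|\le\max_{r\le N}|b_r|+Ch^{1/2}$, which finishes the proof. $\square$

\medskip
A \emph{chain} is a sequence of generators $A_k$, defined for large $k$, together with scales $x_k\to\infty$ such that
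\begin{equation}\label{chain}
Q_{A_k}(x_k)=2^{-k},\qquad \|A_{k+1}-A_k\|_{x_{k+i}}=o(2^{-k})\quad\text{for each fixed }i\in\mathbb Z.
\end{equation}
We write $\nu_k$ for the L\'evy measure of $A_k$, $Q_k=Q_{A_k}$ and $k(n)=\lfloor\log_2n\rfloor$.

\textbf{Lemma 4.} \textit{Every nondegenerate sequence has a chain such that $d(S_n,W_n(A_{k(n)}))\to0$.}

\textbf{Proof.} By Lemma 2, for large $k$ there is a least $t>0$ with $|f_{2^k}(t)|=e^{-1}$. Denote it by $1/z_k$; then $z_k\to\infty$. By (\ref{mult}), for each fixed $i\in\mathbb Z$,
\[
\min_{|t|\le1/z_k}|f_{2^{k+i}}(t)|\to\exp(-2^i).
\]
The case $i=1$ shows that $z_k$ is eventually increasing. The case $i=1-2L$ and (\ref{mult}) show that, for fixed $L$ and large $k$,
\[
|f_r(t)|\ge1-3\cdot4^{-L}\qquad(r\le2^{k-3L+1},\ |t|\le1/z_{k-L}).
\]
For large $k$ we also have $k\ge3L$ and $\omega(z_{k-L})\le4^{-4L}$. These three statements remain true with $L=L_k$, if $L_k\to\infty$ slowly enough and $L_{k+1}-L_k\in\{0,1\}$. Put
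\[
N_k=2^{k-3L_k},\qquad \bar z_k=z_{k-L_k},\qquad h_k=C4^{-L_k}.
\]
By Lemma 3(i), each $S_r$ with $r\le2N_k$ has an $h_k$-center at scale $\bar z_k$. Use such a center to define $A_k=A^{(N_k)}$. Since $N_{k+1}/N_k\in\{2,1/4\}$ and $\bar z_{k+1}\ge\bar z_k$, one or two applications of Lemma 3(ii) give
\begin{equation}\label{step}
\|A_{k+1}-A_k\|_{\bar z_{k+1}}\le Ch_k^2/N_k\le C2^{-k-L_k}.
\end{equation}

For $|t|\le1/\bar z_k$, the definition of a center gives
\[
\log|f_{N_k}(t)|=-N_k\int(1-\cos ty)\,\nu_k(dy)+O(h_k^2).
\]
Multiply by $2^{k+i}/N_k=2^i8^{L_k}$ and use (\ref{mult}). For fixed $i$ we find
\[
\sup_{|t|\le1/z_{k+i}}\int(1-\cos ty)\,\nu_k(dy)\sim2^{-k-i}.
\]
The left side is comparable to $Q_k(z_{k+i})$, with absolute constants. So $Q_k(x_k)=2^{-k}$ has a solution, and for an absolute constant $i_0$ and large $k$,
\begin{equation}\label{xz}
z_{k-i_0}\le x_k\le z_{k+i_0}.
\end{equation}
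Now (\ref{step}) implies (\ref{chain}). We also see that $2^kQ_k(\bar z_k)\to\infty$.

Finally let $k=k(n)$ and $n=lN_k+r$ with $r<N_k$, so that $l\le2\cdot8^{L_k}$. Take a nondecreasing $u\in\U_{\bar z_k}$. This class is preserved by averaging translates. We may therefore use Lemma 1(ii) $l$ times to make the blocks independent, and then replace them one at a time by (\ref{acc}). This gives
\[
|\E u(S_n)-\E u(W_n(A_k))|\le C\{l\omega(\bar z_k)^{1/2}+lh_k^2+h_k^{1/2}\}\le C2^{-L_k}.
\]
Apply (\ref{smooth}) with $x=\bar z_k$. $\square$

\medskip
The next two lemmas concern an arbitrary chain. Put
\[
V_k=2^{-k}x_k^2,\qquad G_k=2^k\int\theta(y/x_k)^4\,\nu_k(dy)\le2.
\]
Here $V_k$ plays the role of the variance per observation. A sequence of indices tending to infinity is called \emph{normal} if $G_k\to0$ along it.

\textbf{Lemma 5.} \textit{(i) We have $Q_k(x_{k+i})\sim2^{-k-i}$ for fixed $i$, $x_{k+1}\ge1.4\,x_k$ for large $k$, and}
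\begin{equation}\label{grow}
V_{k+1}\ge V_k(1+cG_k-o(1)).
\end{equation}

\textit{(ii) Along a normal sequence, $x_{k-L}\sim2^{-L/2}x_k$ for fixed $L\ge0$, suitable shifts of $W_{2^k}(A_k)/x_k$ converge in law to $N(0,1)$, and}
\begin{equation}\label{gauss}
A_ku=\tfrac12V_ku''(0)+o(2^{-k})\quad\text{uniformly in }u\in\U^0_{x_k}.
\end{equation}

\textbf{Proof.} (i) The first claim follows by applying (\ref{chain}) to $q(\cdot/x_{k+i})$. It shows that $x_{k+1}>x_k$ eventually, and that $V_{k+1}\sim x_{k+1}^2Q_k(x_{k+1})$. The function
\[
x^2Q_k(x)=\int\frac{x^2y^2}{x^2+y^2}\,\nu_k(dy)
\]
is increasing and equals $V_k$ at $x_k$. Hence $V_{k+1}\ge(1-o(1))V_k$, that is, $x_{k+1}^2\ge(2-o(1))x_k^2$. Between $x_k$ and $1.4\,x_k$ the integrand increases by at least $cx_k^2\theta(y/x_k)^4$. This gives (\ref{grow}).

(ii) For $u\in\U^0_{x_k}$ we have $|u(y)-\frac12u''(0)x_k^2q(y/x_k)|\le C\theta(y/x_k)^3$. By the Cauchy--Schwarz inequality, the $\nu_k$-integral of the right side is at most $C2^{-k}G_k^{1/2}$. This proves (\ref{gauss}). In particular $Q_k(sx_k)\sim s^{-2}2^{-k}$ for fixed $s>0$, and comparison with (i) gives the claim on $x_{k-L}$. For the normal limit, apply (\ref{gauss}) to the real and imaginary parts of $e^{ity/x_k}-1-it\sin(y/x_k)$. $\square$

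\medskip
\textbf{Lemma 6.} \textit{Suppose that $\liminf_iV_{l_i}/V_{k_i}\ge1$ for all normal sequences $k_i\le l_i$. Then there is a single generator $A$ such that}
\begin{equation}\label{glue}
\|A-A_k\|_{x_k}=o(2^{-k})\quad\text{and}\quad d(W_n(A),W_n(A_{k(n)}))\to0.
\end{equation}

\textbf{Proof.} Start the chain at an index $k_0$ from which $x_{k+1}\ge1.4\,x_k$. Fix a smooth even function $w$, nonincreasing on $[0,\infty)$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put
\[
w_k=w(\cdot/x_k),\qquad v_k=\int y^2w_k\,d\nu_k,\qquad \pi_k=(w_k-w_{k-1})\nu_k.
\]
The positive measure $\pi_k$ is carried by $x_{k-1}\le|y|\le2x_k$ and has mass $O(2^{-k})$. From the definitions and (\ref{chain}),
\begin{equation}\label{vk}
|v_k-V_k|\le CG_kV_k,\qquad \int y^2\,d\pi_k=v_k-v_{k-1}+o(V_{k-1}).
\end{equation}

\emph{Step 1: monotonicity.} Fix $\kappa\ge0$ and let $U_k=V_k+\kappa v_k$. We claim that
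\begin{equation}\label{mono}
\liminf_{k\to\infty}\ \inf_{l\ge k}U_l/U_k\ge1.
\end{equation}
By (\ref{grow}) and (\ref{vk}), $U_{k+1}-U_k\ge V_k(cG_k-o(1))$. Suppose that $U_l\le(1-\varepsilon)U_k$ for pairs $k<l$ with $k\to\infty$. Replace $k$ by a maximizer of $U$ on $[k,l]$, and then $l$ by the first later index with $U_l\le(1-\varepsilon)U_k$. Now $U_{k+1}\le U_k$ and $U_l<U_{l-1}$. So $k$ and $l-1$ run through normal sequences, and $U_l\sim U_{l-1}$. Along normal sequences $U\sim(1+\kappa)V$. Hence $\limsup V_{l-1}/V_k\le1-\varepsilon$, contrary to the hypothesis.

Taking $\kappa=0$, we see that $V_k$ has a limit $V_\infty\in(0,\infty]$ and that $V_k\le CV_l$ for $k\le l$.

\emph{Step 2: the L\'evy measure.} We construct a finite measure $\nu$ such that
\begin{equation}\label{levy}
\int u\,d(\nu-\nu_K)=o(2^{-K})\quad\text{uniformly in }u\in\U^0_{x_K}.
\end{equation}
If $V_\infty<\infty$, then $G_k\to0$ by (\ref{grow}). In that case (\ref{gauss}) shows that the point mass of size $V_\infty$ at $1$ will do.

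Let $V_\infty=\infty$ and put $\bar v_K=\max_{k_0\le k\le K}v_k$. For fixed $\kappa>0$, (\ref{mono}) gives $v_k\le v_K+(1/\kappa+o(1))V_K$ as $k\to\infty$, uniformly in $K\ge k$. Each fixed $v_k$ is $o(V_K)$. Since $\kappa$ is arbitrary,
\begin{equation}\label{bar}
\bar v_K-v_K=o(V_K).
\end{equation}
Together with (\ref{vk}), this gives
\[
\bar v_k-\bar v_{k-1}=(v_k-\bar v_{k-1})^+=\int y^2\,d\pi_k+o(V_{k-1}).
\]
Change $\pi_k$ into a positive measure $\pi'_k$ with second moment exactly $\bar v_k-\bar v_{k-1}$, either by multiplying it by a number in $[0,1]$ or by adding an atom at $x_k$. The difference $\pi'_k-\pi_k$ has one sign and is carried by $x_{k-1}\le|y|\le2x_k$. So its total variation is $o(V_{k-1})/x_{k-1}^2=o(2^{-k})$. Define
\[
\nu=w_{k_0}\nu_{k_0}+\sum_{k>k_0}\pi'_k.
\]
Then $\nu-\nu_K=\lambda_1+\lambda_2$, where
\begin{align*}
\lambda_1&=w_{k_0}\nu_{k_0}+\sum_{k_0<k\le K}\pi'_k-w_K\nu_K
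=\sum_{k_0<k\le K}\{\pi'_k-\pi_k+w_{k-1}(\nu_{k-1}-\nu_k)\},\\
\lambda_2&=\sum_{k>K}\{\pi'_k-(w_k-w_{k-1})\nu_K\}.
\end{align*}

Let $u\in\U^0_{x_K}$ and write $u(y)=\frac12u''(0)y^2+R(y)$. Since $\int y^2\,d\lambda_1=\bar v_K-v_K$, the quadratic term contributes $o(2^{-K})$ to $\int u\,d\lambda_1$, by (\ref{bar}). Taylor's formula gives $|R(y)|\le|y/x_K|^3$ and $Rw_{k-1}\in C(x_k/x_K)^3\,\U^0_{x_{k-1}}$ for $k\le K$. Therefore, for some $\varepsilon_k\to0$,
\[
\Big|\int R\,d\lambda_1\Big|\le\sum_{k_0<k\le K}\varepsilon_k2^{-k}(x_k/x_K)^3=o(2^{-K}),
\]
because $1.4^3>2$.

For $\lambda_2$, fix $L$. The terms with $k>K+L$ have total variation at most $C2^{-K-L}$ for large $K$, by Lemma 5(i). Each of the other $L$ terms contributes $o(2^{-K})$ by (\ref{chain}), since $u\cdot(w_k-w_{k-1})\in C\,\U^0_{x_K}$. Letting $L\to\infty$ proves (\ref{levy}).

\emph{Step 3: the drift.} Let $B$ be the generator with L\'evy measure $\nu$ and drift $0$. Put $Du=u'(0)$ and $\beta_k=(B-A_k)[x_k\sin(\cdot/x_k)]$. By (\ref{split}) and (\ref{levy}),
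\[
\|B-A_k-\beta_kD\|_{x_k}=o(2^{-k}).
\]
Apply this at index $k-1$ to $x_k\sin(\cdot/x_k)$ and use (\ref{chain}). We get
\[
\beta_k-\beta_{k-1}=o(2^{-k}x_k),\qquad\text{where }2^{-k}x_k=(2^{-k}V_k)^{1/2}.
\]
If $V_\infty<\infty$, then $\beta_k$ has a limit $\beta$ with $\beta-\beta_K=o(2^{-K}x_K)$, and we take $A=B-\beta D$.

If $V_\infty=\infty$, let $k_{j+1}$ be the first $k>k_j$ with $V_k\ge2V_{k_j}$. On each block $[k_j,k_{j+1})$ the numbers $V_k$ are comparable, so $2^{-k}x_k$ decays geometrically there, up to a constant independent of $j$. Setting $\beta_{k_0-1}=0$, we have
\[
e_j:=\beta_{k_{j+1}-1}-\beta_{k_j-1}=o(2^{-k_j}x_{k_j}).
\]
Obtain $A$ from $B$ by adding to $\nu$, for each $j$, an atom of mass $|e_j|/x_{k_j}$ at $-\mathrm{sgn}(e_j)x_{k_j}$. Let $k_i\le K<k_{i+1}$ and $u\in\U_{x_K}$. The atoms with $j>i$ have total mass $o(2^{-K})$. Those with $j\le i$ contribute
\[
-\beta_{k_{i+1}-1}u'(0)+O\Big(x_K^{-2}\sum_{j\le i}|e_j|x_{k_j}\Big)
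\]
to $Au$. Here $\beta_{k_{i+1}-1}=\beta_K+o(2^{-K}x_K)$. The sum is $o(V_K)$, because $|e_j|x_{k_j}=o(V_{k_j})$ and $V_{k_j}$ grows geometrically. This proves the first part of (\ref{glue}).

By (\ref{chain}) it follows that $\|A-A_k\|_{x_{k-L}}=o(2^{-k})$ for each fixed $L$. Use (\ref{trot}) and (\ref{smooth}) with $x=x_{k(n)-L}$. The distance in (\ref{glue}) is then at most $o(1)+C2^{-L/2}$, and $L$ is arbitrary. $\square$

\medskip
We can now prove the main result.

\textbf{Theorem 1.} \textit{Let $\{X_k\}$ be strictly stationary, strongly mixing and nondegenerate. Then there are i.i.d.\ variables $\xi_k$ with partial sums $S_n^*$, a positive nonincreasing slowly varying sequence $\ell(n)$, and constants $c_n$ such that}
\[
d(S_n,\ \ell(n)S_n^*+c_n)\to0.
\]

\textbf{Proof.} Take the chain of Lemma 4. Starting from the value $1$, define
\[
\ell_{k+1}=\ell_k\min\{1,(V_{k+1}/V_k)^{1/2}\}.
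\]
By (\ref{grow}), $\ell_{k+1}/\ell_k\to1$. Put $\tilde x_k=x_k/\ell_k$ and $\tilde A_ku=A_k[u(\cdot/\ell_k)]+a_ku'(0)$, so that $Q_{\tilde A_k}(\tilde x_k)=2^{-k}$. We choose the constants $a_k$ inductively so that this is again a chain.

If $\ell_{k+1}=\ell_k$, take $a_{k+1}=a_k$. Along these indices (\ref{chain}) is inherited, since $\tilde x_{k+i}\sim x_{k+i}/\ell_k$.

If $\ell_{k+1}<\ell_k$, choose $a_{k+1}$ so that $\tilde A_{k+1}-\tilde A_k$ vanishes on $\sin(\cdot/\tilde x_k)$. If there are infinitely many such indices, they form a normal sequence by (\ref{grow}). Along it, (\ref{chain}) and (\ref{gauss}) give
\[
(\tilde A_{k+1}-\tilde A_k)u=\tfrac12V_ku''(0)(\ell_{k+1}^{-2}-\ell_k^{-2})+o(2^{-k})=o(2^{-k})
\]
uniformly in $u\in\U^0_{\tilde x_k}$. By (\ref{split}), $\|\tilde A_{k+1}-\tilde A_k\|_{\tilde x_k}=o(2^{-k})$. The same holds at the scale $\tilde x_{k+i}$, because $\tilde x_{k+i}/\tilde x_k$ is bounded below by Lemma 5.

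For the new chain, $2^{-k}\tilde x_k^2=V_k/\ell_k^2$ is nondecreasing. So Lemma 6 applies and gives a generator $A$. Let $\xi_1$ be distributed as $W_1(A)$, and put $\ell(n)=\ell_{k(n)}$. This sequence is monotone and $\ell(2n)/\ell(n)\to1$, so it is slowly varying. Finally, $W_n(A_k)$ is distributed as a shift of $\ell_kW_n(\tilde A_k)$, and $d$ is invariant under increasing affine maps. The theorem follows from Lemma 4 and (\ref{glue}). $\square$

\medskip
Whether the factor can be removed depends only on the normal limits along subsequences. Consider the following condition.

\medskip
\noindent\textbf{(N)} Whenever $n_i\le m_i$ tend to infinity and both $(S_{n_i}-c_i)/\sigma_i$ and $(S_{m_i}-c'_i)/\sigma'_i$ converge in law to $N(0,1)$, with $\sigma_i,\sigma_i'>0$, we have
\[
\liminf_{i\to\infty}\frac{(\sigma_i')^2/m_i}{\sigma_i^2/n_i}\ge1.
\]

\textbf{Lemma 7.} \textit{A nondegenerate sequence satisfies (N) if there is a function $H\ge0$ such that, as $t\downarrow0$,}
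\begin{equation}\label{H}
\sup_n\big||f_n(t)|^2-e^{-nH(t)}\big|\to0,\qquad \inf_{j\ge0}4^jH(2^{-j}t)\ge(1-o(1))H(t).
\end{equation}

\textbf{Proof.} Take sequences as in (N). By Lemma 2, $t=1/\sigma_i\to0$, so $n_iH(t)\to1$. Let $j\ge0$ be the least integer with $s:=2^{-j}\sigma'_i/\sigma_i\le1$. Characteristic functions converge uniformly on compact sets, so
\[
s^2+o(1)=m_iH(2^{-j}t)\ge(1-o(1))4^{-j}m_i/n_i.
\]
If $j\ge1$ then $s>1/2$, and if $j=0$ the display gives $s^2\ge1-o(1)$. Hence the left side is $s^2(1+o(1))$, and (N) follows. $\square$

\medskip
\textbf{Theorem 2.} \textit{Under the assumptions of Theorem 1, there is an i.i.d.\ sequence with $d(S_n,S_n^*)\to0$ if and only if (N) holds.}

\textbf{Proof.} Assume (N), and take the chain of Lemma 4. By Lemma 5(ii), along any normal sequence suitable shifts of $S_{2^k}/x_k$ converge to $N(0,1)$. Since $V_k=x_k^2/2^k$, condition (N) gives the hypothesis of Lemma 6. Take $\xi_1$ distributed as $W_1(A)$.

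Conversely, let $d(S_n,S_n^*)\to0$. Then $\{\xi_k\}$ is nondegenerate, and it is enough to verify (N) for $S_n^*$. The function $H(t)=1-|\E e^{it\xi_1}|^2=\E(1-\cos t(\xi_1-\xi_2))$ satisfies $H(2t)\le4H(t)$ and $|\E e^{itS_n^*}|^2=(1-H(t))^n$. So Lemma 7 applies. $\square$

\medskip
The next theorem gives mixing rates under which (N) is automatic.

\textbf{Theorem 3.} \textit{(i) Let the sequence be nondegenerate, with $\E|X_1|^p<\infty$ for some $p>0$ and}
\begin{equation}\label{rate}
\sum_k\min\{\rho(2^k),\alpha^{1/2}(2^k)\}<\infty.
\end{equation}
\textit{Then $d(S_n,S_n^*)\to0$ for some i.i.d.\ sequence.}

\textit{(ii) Let $r(n)\ge n^{-1/2}$ decrease to $0$, with $\sum_kr(2^k)=\infty$. Then there is a nondegenerate stationary Gaussian sequence with $\rho(n)=O(r(n))$ for which no such i.i.d.\ sequence exists.}

\textbf{Proof.} (i) We may assume $p\le2$. Let $\gamma=\min(\rho,\alpha^{1/2})$. For $0<t\le1$ put $m(t)=\lceil t^{-p/4}\rceil$ and
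\[
\eta(t)=\sup_{t\le s\le1}\frac ts\{\gamma(m(s))+s^{p/8}\}.
\]
Then $\eta$ is nondecreasing and $\eta(t/2)\ge\eta(t)/2$. The expression in braces is summable over $s=2^{-j}$ by (\ref{rate}), and $\eta(2^{-j})$ is bounded by its convolution with a geometric sequence. So $\sum_j\eta(2^{-j})<\infty$.

Let $g_n(t)=1-|f_n(t)|^2$, the variance of $e^{itS_n}$. Shifting a block by $m(t)$ as in Lemma 1 costs at most $2m(t)\|e^{itX_1}-1\|_2\le Ct^{p/4}\le C\eta^2$. The remaining covariance is at most $C\min\{\rho\cdot(g_ag_b)^{1/2},\alpha\}$, with both coefficients taken at $m(t)$. Therefore
\begin{equation}\label{dbl}
|f_{a+b}-f_af_b|\le C\{\eta(g_ag_b)^{1/2}+\eta^2\},\qquad |g_{2n}-2g_n|\le C(g_n^2+\eta^2).
\end{equation}
Let $N=N(t)$ be the least power of $2$ with $g_N(t)\ge\eta(t)$, and put $H(t)=g_N(t)/N$. If there is no such power, put $N=\infty$ and $H(t)=0$. For small $t$ we have $g_1<\eta$, so $\eta\le g_N\le3\eta$ whenever $N<\infty$. We now check (\ref{H}).

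Suppose $N<\infty$. If $N(t/2)<N$, then $H(t/2)\ge\eta(t)/N\ge H(t)/3$. Otherwise we use $g_N(t/2)\ge g_N(t)/4\ge\eta(t/2)/4$. By (\ref{dbl}), at most three doublings lead from $N$ to $N(t/2)$, and each multiplies $g(t/2)$ by $2+O(\eta)$. In all cases, including $N=\infty$,
\[
4H(t/2)\ge(1-C\eta(t))H(t).
\]
Iteration gives the second part of (\ref{H}).

If $N=\infty$, then $|f_n|\ge1-C\eta$ for all $n$, because $|f_{a+b}|\le|f_a|+C\eta$. If $N<\infty$, fix a small $\kappa>0$ and take $t$ so small that $\eta\le\kappa^3$. Double $N$ until $g$ first exceeds $\kappa$, say at $M$. Each doubling multiplies $g$ by $2+O(g+\eta^2/g)\ge3/2$, so the relative errors sum to $O(\kappa)$. Thus $g_M=MH(t)(1+O(\kappa))$ and $\kappa\le g_M\le3\kappa$. For $n=lM+r$ with $r<M$ and $l\le\kappa^{-2}$, (\ref{dbl}) gives $|f_r|^2=1-O(\kappa)$ and
\[
|f_n|^2=(1-g_M)^l|f_r|^2+O(l\eta)=e^{-nH(t)}+O(\kappa).
\]
For larger $n$, both $|f_n|^2$ and $e^{-nH(t)}$ are $O(\kappa)$. This proves the first part of (\ref{H}). Apply Lemma 7 and Theorem 2.

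(ii) Gaussian examples of this kind are classical (compare Ibragimov\up{I75} and Bradley\up{B87}), and the bound on $\rho$ below is the argument of Helson and Sarason\up{HS}. Put $a_j=r(j^2)$, so that $\sum a_j/j=\infty$. Define real functions $U,\tilde U$ by
\[
U(\lambda)+i\tilde U(\lambda)=\sum_{j\ge1}\frac{a_j}{j}e^{ij\lambda},\qquad0<|\lambda|\le\pi.
\]
Summation by parts gives $U(\lambda)=\sum_{j\le1/|\lambda|}a_j/j+O(1)$. It also shows that $\tilde U$ differs from its $m$th partial sum by at most $Ca_m$. Take the centered Gaussian sequence with spectral density $e^{-U}$. This density is bounded, tends to $0$ at the origin, and is at least $c|\lambda|^{1/2}$. Hence $\mathrm{Var}\,S_n\to\infty$ and $\mathrm{Var}\,S_n=o(n)$. So the sequence is nondegenerate and (N) fails.

For Gaussian sequences, $\rho(n)$ is the largest correlation between linear combinations of the past and of the future\up{KR}. Their covariance has the form $\int e^{in\lambda}P_1P_2Fe^{i\tilde U}d\lambda$, where $P_1,P_2$ are polynomials in $e^{i\lambda}$ and $F=e^{-U-i\tilde U}$ is the boundary value of a bounded analytic function in the disc. The integral is unchanged if we subtract from $e^{i\tilde U}$ a trigonometric polynomial $P$ of degree less than $n$. Thus $\rho(n)\le\inf_P\sup|e^{i\tilde U}-P|$. The $m$th partial sum of $\tilde U$ has Lipschitz constant $O(m)$, so Jackson's theorem gives $\rho(n)\le C(a_m+m/n)$. Take $m=\lceil n^{1/2}\rceil$. $\square$

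\medskip
Since $d$ is invariant under affine normalization, Theorems 1 and 2 have the following immediate consequence.

\textbf{Corollary 1.} \textit{Under the assumptions of Theorem 1, there is one i.i.d.\ sequence whose affinely normalized sample means have, along every subsequence, the same limit laws as those of $\{X_k\}$. If $N(0,1)$ is not among these laws, one can achieve $d(S_n,S_n^*)\to0$, whatever the mixing rate.}

\medskip
We return to the convergence rate of $\bar X_n=S_n/n$. The hypotheses below hold for every stationary sequence satisfying those of Tang and Han\up{TH}.

\textbf{Corollary 2.} \textit{Let $\sum_k\rho(2^k)<\infty$, $\E|X_1|^p<\infty$ for some $p\in(1,2)$, and $\mu=\E X_1$. Either $n(\bar X_n-\mu)$ is tight, or there are i.i.d.\ $\xi_k$ with $\E\xi_1=\mu$ and $\E|\xi_1|^p<\infty$ such that}
\[
\sup_{\varepsilon>0}\Big|\PP(|\bar X_n-\mu|\ge\varepsilon)-\PP\Big(\Big|\frac1n\sum_{k=1}^n\xi_k-\mu\Big|\ge\varepsilon\Big)\Big|\to0.
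\]
\textit{In the second case, $\sqrt n(\bar X_n-\mu)$ has a nondegenerate normal limit if $\E\xi_1^2<\infty$, and $\sqrt n|\bar X_n-\mu|\to\infty$ in probability otherwise.}

\textbf{Proof.} In the degenerate case, the ergodic theorem identifies the centering constant as $\mu$. Otherwise (N) holds by Theorems 3 and 2. Let $A$, with L\'evy measure $\nu$, be the generator in the proof of Theorem 2.

We use the standard bound\up{Pel} $\mathrm{Var}\sum_{k\le n}u(X_k)\le Cn\E u(X_1)^2$, where $C$ depends only on $\rho(\cdot)$. Truncating at $1/t$ gives $1-|f_n(t)|^2\le Cn\E\theta(tX_1)^2$, and hence $2^{-j}\le C\E\theta(X_1/z_j)^2$. For $x_k\le x\le x_{k+1}$ take $j=k+1+i_0$. By (\ref{glue}) and (\ref{xz}), for large $k$,
\[
\nu(|y|>x)\le2Q_A(x_k)\le C2^{-k}\le C\E\theta(X_1/x)^2.
\]
Integrating against $x^{p-1}dx$ gives $\int|y|^p\,d\nu<\infty$, so $\E|\xi_1|^p<\infty$. The laws of large numbers for the two sequences give $\E\xi_1=\mu$. If $\E\xi_1^2<\infty$, use the central limit theorem. If not, then $nQ_A(M\sqrt n)\to\infty$ for every $M>0$, and (\ref{conc}) applies. $\square$

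\medskip
\textbf{Remark 2.} The law of $\xi_1$ can have much lighter tails than that of $X_1$, because the main and tailed parts can cancel. Let
\[
X_k=\epsilon_k+2\zeta_k-\zeta_{k-1}-\zeta_{k-2},
\]
where all the $\epsilon_k$ and $\zeta_k$ are independent and symmetric, $|\epsilon_k|=1$, and $\PP(|\zeta_k|>x)=x^{-s}$ for $x\ge1$, with $p<s<2$. This sequence is $2$-dependent and has infinite variance. Yet $S_n=\sum_{k\le n}\epsilon_k+O_P(1)$, so we may take $\xi_k=\epsilon_k$.

Let $b=b_n\to\infty$ with $nb^{-s}\to\infty$. This includes the truncation level of Tang and Han at a fixed confidence, when $s$ is close to $p$. Let $M_n=\sum_{k\le n}X_kI(|X_k|\le b)$ be the sum of the main parts. Given all variables except the $\zeta_{3i}$, it is a sum of independent terms, one for each triple $X_{3i},X_{3i+1},X_{3i+2}$. With probability tending to $1$, at least $n/4$ triples are within $b/10$ of $(2\zeta_{3i},-\zeta_{3i},-\zeta_{3i})$ in each coordinate. The term of such a triple is below $-b$ when $0.6b<\zeta_{3i}<0.9b$, and above $b$ when $0.6b<-\zeta_{3i}<0.9b$. By the Kolmogorov--Rogozin inequality\up{Pet}, for every $R>0$,
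\[
\PP(|M_n|\le R\sqrt n)\le C\max(b,R\sqrt n)\,(nb^{2-s})^{-1/2}+o(1)\to0.
\]
Hence $(S_n-M_n)/M_n\to-1$ in probability. The averages of the two parts have the same order, and the sample mean is smaller than either. So the faster rate for the main parts in \cite{TH} is a comparison of upper bounds, which need not hold for the averages themselves.

\section{Conclusion}

Apart from the degenerate case, the sample mean of a stationary strongly mixing sequence behaves like an i.i.d.\ sample mean, up to a shift and a slowly varying factor. No mixing rate, moment or regular variation is needed. The shift and the factor can be removed exactly when the variance per observation does not decrease along asymptotically normal subsequences. For stationary $\varphi$-mixing sequences with a polynomial rate and a finite mean they can always be removed, so the exact convergence rate is that of an independent sample from a possibly different law.

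We have not obtained a speed of convergence for the Kolmogorov distance. Condition (\ref{rate}) is sharp in terms of $\rho$, but we do not know whether the square root on $\alpha$ or the moment assumption in Theorem 3 can be dropped.

\end{document}
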